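# On a necessary and sufficient condition for the convexity of semilinear optimal control problems and applications to Nash games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hintermüller and Stengl obtain convexity and a subdifferential chain rule for reduced optimal control problems from two separate hypotheses: the solution operator is convex with respect to a cone, and the state cost is convex and isotone. We derive both conclusions from a weaker, joint condition on the equation and the cost. We then prove that this condition is also necessary for a class of semilinear elliptic and parabolic systems. These have a scalar, smoothing, sub-Markovian linear part, a monotone, locally Lipschitz non-linearity and a locally Lipschitz integral cost. For them, the state cost is a convex function of the unrestricted distributed right-hand side if and only if the Lagrangian is convex at every adjoint state. For scalar equations it suffices to test the adjoint states of constant functions.

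As an application, consider the Dirichlet problem for $-\Delta y+\kappa y+|y|^{q-1}y=w$ with $\kappa\ge0$, $q>1$ and a bounded target $y_d$. The cost $\|y-y_d\|_{L^2}^2$ is convex in $w$ exactly when $q=2$ and $|y_d|\le\kappa/2$ almost everywhere, although no cone satisfies the earlier hypotheses. Sufficient conditions for the convexity of obstacle control problems and for the existence of Nash equilibria follow.

## 1 Introduction

Existence proofs for Nash equilibria in games governed by partial differential equations (PDEs) usually need the reduced objective of each player to be convex; see [Rou99], [Rou07], [HS20]. A single player solves a problem of the form

$$\text{minimize } f(u)+g(y)\quad\text{subject to } Bu\in A(y), \tag{1}$$

where $f$ is convex, $B$ is linear and $A$ is a possibly set-valued operator with single-valued inverse $S$. One therefore wants to know when $g\circ S$ is convex.

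Hintermüller and Stengl [HS20, Theorem 15] prove convexity and an exact chain rule if $S$ is convex with respect to a cone $K$ and $g$ is convex and $K$-isotone. Their Theorem 5 supplies such operators $S$ as isotone inverses of concave operators. For $-\Delta y+\Phi(y)=w$ with the usual order, this covers concave $\Phi$ and increasing costs. In finite dimensions, [BHN21] and [GH21] require isotonicity only on the range of $S$. Vielma [Vie26] replaces the cone by convexity of $(u,e)\mapsto f(u)+g(S(u)+e)$. For $f=0$ and closed convex $g$, this again amounts to the existence of a cone [Vie26, Proposition 4.1].

A second line of work goes back to Mangasarian [Man66] and uses convexity of the Lagrangian. Roubíček [Rou99], [Rou07] combines this idea with estimates of the adjoint state and obtains convexity when the cost dominates the non-linearity. In [ADH16], a small adjoint state certifies the global optimality of a given stationary point. On the negative side, tracking problems with a non-affine solution operator are non-convex for suitably chosen data [Pig23], [CH22]. To our knowledge, no criterion has been available that decides convexity for a given semilinear equation and a given integral cost in terms of the pointwise convexity of the Lagrangian.

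We replace the order cones of [HS20] by one cone in the product of the right-hand sides and the cost values. Theorem 8 shows that this weaker condition still gives convexity and the chain rule. It contains [HS20, Theorem 15], and its proof is elementary.

Our main result, Theorem 11, is the converse for semilinear systems with integral costs under Assumptions 2 and 4. No concavity of the non-linearity, isotonicity of the cost or cooperativity of the system is assumed, and the data need only be locally Lipschitz. Theorems 14 and 16 make the criterion explicit for scalar equations and for autonomous data.

All necessity statements concern convexity of the state cost on the whole space of bounded right-hand sides. A fixed strongly convex $f$, or a restricted set of controls, may make (1) convex in further cases.

Section 2 fixes the setting, Section 3 treats the joint condition, and Section 4 proves its necessity. Section 5 contains applications to PDEs, to variational inequalities (VIs) and to Nash games. Two auxiliary lemmas are proved in the appendix.

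## 2 Notation and Preliminaries

Throughout, $U,Y,W$ are real Banach spaces, $\partial$ is the subdifferential of convex analysis, $N_P(c)$ is the normal cone to a convex set $P$, and $\operatorname{core}$ is the algebraic interior. Let $K\subseteq Y$ be a closed convex cone with dual cone $K^+$. An operator $T:U\to Y$ is *$K$-convex* if

$$tT(u_1)+(1-t)T(u_0)-T(tu_1+(1-t)u_0)\in K\quad\text{for all } u_0,u_1\in U,\ t\in(0,1).$$

A functional $g$ is *$K$-isotone* if $g(y-k)\le g(y)$ for all $y\in Y$ and $k\in K$. The result to be extended reads as follows.

**Theorem 1** ([HS20, Theorem 15]). *Let $f$ on $U$ and $g$ on $Y$ be proper, convex and lower semi-continuous. Let $g$ be $K$-isotone, and let $T:U\to Y$ be demi-continuous and $K$-convex. Then $f+g\circ T$ is convex. If $0\in\operatorname{core}(T(\operatorname{dom}f)-\operatorname{dom}g)$ and $\partial f(u)$, $\partial g(T(u))$ are non-empty, then*

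$$\partial(f+g\circ T)(u)=\partial f(u)+\bigcup_{y^*\in\partial g(T(u))}\partial\langle y^*,T(\cdot)\rangle(u).$$

We use the classical sum rule [BZ05, Theorem 4.3.3]. If $f$ on $U$ and $J$ on $W$ are proper, convex and lower semi-continuous, $B\in\mathcal L(U,W)$ and $0\in\operatorname{core}(B\operatorname{dom}f-\operatorname{dom}J)$, then

$$\partial(f+J\circ B)(u)=\partial f(u)+B^*\partial J(Bu). \tag{2}$$

We next describe the semilinear problems. Let $X$ be a finite, non-atomic measure space, with measure denoted by $|\cdot|$ and $dx$. We write $L^p$ for $L^p(X;\mathbb R^m)$. Operators on scalar functions act componentwise.

**Assumption 2.** The linear operator $\mathcal A$ is closed and densely defined in $L^2(X)$, and the following hold.

1. For $\lambda\ge0$ the resolvent $G_\lambda:=(\lambda+\mathcal A)^{-1}$ exists and preserves non-negativity. Moreover, $\lambda G_\lambda1\le1$ and $\lambda G_\lambda^*1\le1$.
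2. The operator $G:=G_0$ is compact in $L^2(X)$, and $G1$ is bounded. For some $r\in(1,2]$ one has $\|Gh\|_{L^r}\le C\|h\|_{L^1}$ for all $h\in L^2(X)$.

It follows that $G$ and $G^*$ are bounded in $L^1$ and in $L^\infty$. By interpolation, $\lambda G_\lambda$ is a contraction in $L^2$. Hence it converges strongly to the identity as $\lambda\to\infty$.

**Example 3** (Model operators). Let $\Omega\subset\mathbb R^d$ be bounded and open. Assumption 2 holds for

- (a) $-\Delta$ on $X=\Omega$ with homogeneous Dirichlet conditions;
- (b) $\partial_t-\Delta$ on $X=(0,T)\times\Omega$ with zero initial value and homogeneous Dirichlet conditions, or Neumann conditions if $\Omega$ is Lipschitz;
- (c) $d/dt$ on $X=(0,T)$ with zero initial value.

The first part is the maximum principle for these operators and their adjoints. Compactness follows from the Rellich and Aubin–Lions theorems. The remaining bounds follow, for $r$ close to $1$, from the usual estimates of the Green function and the heat kernel.

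**Assumption 4.** The functions $\Phi:X\times\mathbb R^m\to\mathbb R^m$ and $L:X\times\mathbb R^m\to\mathbb R$ are measurable in $x$ and bounded at $s=0$. They are Lipschitz in $s$ on bounded sets, uniformly in $x$. Moreover, $(\Phi(x,s)-\Phi(x,s'))\cdot(s-s')\ge0$ for all $x,s,s'$.

For $w\in L^\infty$ we consider the equation and the cost

$$\mathcal Ay+\Phi(\cdot,y)=w,\qquad g(y):=\int_X L(x,y(x))\,dx. \tag{3}$$

The argument $x$ is often suppressed. The next lemma is a Kato-type inequality in the spirit of [BS73]. In it, $\sigma'(z;\zeta)$ denotes the directional derivative.

**Lemma 5.** *Let Assumption 2 hold and let $\Gamma\in\{G,G^*\}$.*

*(i) Let $\sigma:\mathbb R^m\to\mathbb R$ be convex with $\sigma(0)=0$. If $\zeta\in L^\infty$ and $z=\Gamma\zeta$, then $\sigma(z)\le\Gamma[\sigma'(z;\zeta)]$.*

*(ii) Let $z=\Gamma(h-k)$ with $h,k\in L^\infty$, where $k\cdot z\ge0$ and $k=0$ on $\{z=0\}$. Then $|z|\le\Gamma|h|$.*

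**Lemma 6.** *Under Assumptions 2 and 4, the map $A(y):=y+G\Phi(y)$ is a continuous bijection of $L^\infty$. Its inverse $S$ maps bounded sets to bounded sets and satisfies*

$$|S(v+Gh)-S(v)|\le G|h|\quad\text{for all } v,h\in L^\infty. \tag{4}$$

*On each bounded subset of $L^\infty$, the functional $J:=g\circ S$ is Lipschitz with respect to the $L^1$-norm.*

Thus (3) has the unique bounded solution $S(Gw)$, and its *reduced cost* is $j(w):=J(Gw)$.

## 3 Jointly Convex Pairs

In this section $A:Y\rightrightarrows W$ is any set-valued operator whose inverse $S$ is single-valued and defined on all of $W$. The functional $g:Y\to\mathbb R\cup\{+\infty\}$ is proper, and $J:=g\circ S$.

**Definition 7.** Let $\mathcal K\subseteq W\times\mathbb R$ be a closed convex cone. The pair $(A,g)$ is *jointly $\mathcal K$-convex* if the following conditions hold.

**(C1)** Let $y_i\in\operatorname{dom}g$ and $w_i\in A(y_i)$ for $i=0,1$, and let $t\in(0,1)$. Put $y_t=ty_1+(1-t)y_0$ and $w_t=tw_1+(1-t)w_0$. Then $y_t\in\operatorname{dom}g$, and some $w'\in A(y_t)$ satisfies

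$$\big(w_t-w',\ tg(y_1)+(1-t)g(y_0)-g(y_t)\big)\in\mathcal K.$$

**(C2)** One has $J(w+k)\le J(w)+\alpha$ for all $w\in W$ and $(k,\alpha)\in\mathcal K$.

Condition (C1) allows the curvature of $g$ to compensate for curvature of $A$ of either sign. We associate with $\mathcal K$ the set of multipliers

$$P_{\mathcal K}:=\{p\in W^*:\langle p,k\rangle\le\alpha\text{ for all }(k,\alpha)\in\mathcal K\},$$

and with $p\in W^*$ the Lagrangian $\ell_p(y):=\inf\{g(y)-\langle p,w\rangle:w\in A(y)\}$.

**Theorem 8.** *Let $(A,g)$ be jointly $\mathcal K$-convex. Then $J$ is convex, $\ell_p$ is convex for every $p\in P_{\mathcal K}$, and all subgradients of $J$ belong to $P_{\mathcal K}$.*

*Suppose in addition that $J$ is lower semi-continuous, that $f$ is proper, convex and lower semi-continuous on $U$, and that $B\in\mathcal L(U,W)$ satisfies*

$$0\in\operatorname{core}\big(B\operatorname{dom}f-A(\operatorname{dom}g)\big). \tag{5}$$

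*Then, for $u\in\operatorname{dom}f$ with $y:=S(Bu)\in\operatorname{dom}g$,*

$$\partial(f+g\circ S\circ B)(u)=\partial f(u)+B^*\big\{p\in P_{\mathcal K}:\ 0\in\partial\ell_p(y),\ \ell_p(y)=g(y)-\langle p,Bu\rangle\big\}.$$

*Proof.* Let $(k,\alpha)$ be the element of $\mathcal K$ in (C1). By (C2),

$$J(w_t)=J(w'+k)\le g(y_t)+\alpha=tJ(w_1)+(1-t)J(w_0),$$

so $J$ is convex. For $p\in P_{\mathcal K}$, the inequality $\langle p,k\rangle\le\alpha$ gives

$$\ell_p(y_t)\le g(y_t)-\langle p,w'\rangle\le t\big(g(y_1)-\langle p,w_1\rangle\big)+(1-t)\big(g(y_0)-\langle p,w_0\rangle\big).$$

Since $w_i\in A(y_i)$ are arbitrary, $\ell_p$ is convex. If $p\in\partial J(w)$ and $(k,\alpha)\in\mathcal K$, then $\langle p,k\rangle\le J(w+k)-J(w)\le\alpha$. Hence $p\in P_{\mathcal K}$.

Finally, $p\in\partial J(Bu)$ means that $(y,Bu)$ minimizes $g(y')-\langle p,w'\rangle$ over the graph of $A$. This is equivalent to the two conditions on $\ell_p$ in the assertion. As $\operatorname{dom}J=A(\operatorname{dom}g)$, the formula follows from (2). ∎

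**Example 9** (Order cones). Theorem 1 is a special case of Theorem 8. Given its data, take $U\times Y$ as the space of states and of right-hand sides, and set

$$A(v,y)=(v,y-T(v)),\quad \tilde g(v,y)=f(v)+g(y),\quad Bu=(u,0),\quad\mathcal K=\{0\}\times(-K)\times\mathbb R_+ .$$

We apply Theorem 8 to $(A,\tilde g)$ with zero control cost. Here $J(v,e)=f(v)+g(T(v)+e)$, which is lower semi-continuous because $T$ is demi-continuous. The convexity assumptions give (C1), and isotonicity gives (C2). The set in (5) is $U\times(T(\operatorname{dom}f)-\operatorname{dom}g)$, and $P_{\mathcal K}=U^*\times K^+$. For $p=(u^*,y^*)$, stationarity of $\ell_p$ means

$$y^*\in\partial g(T(u)),\qquad u^*\in\partial\big(f+\langle y^*,T(\cdot)\rangle\big)(u).$$

The last subdifferential splits by (2), since $\langle y^*,T(\cdot)\rangle$ is convex and continuous. This is the formula of Theorem 1.

Joint convexity is not a reformulation of the convexity of $J$. Let $A$ be a non-affine homeomorphism of $\mathbb R$ and let $g(y)=A(y)^2$. Then $J(w)=w^2$ is convex, and every real number is a subgradient of $J$ at some point. Joint convexity would make $g-pA$ convex for all $p\in\mathbb R$, so that $A$ would be affine. A converse of Theorem 8 therefore needs additional structure.

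## 4 Convex Semilinear Control Problems

From now on Assumptions 2 and 4 are in force, and $A,S,J,j$ are as in Section 2. For $c\in\mathbb R^m$ define

$$H_c(x,s):=L(x,s)-c\cdot\Phi(x,s),\qquad Q(x):=\{c\in\mathbb R^m: H_c(x,\cdot)\text{ is convex}\}.$$

The set $Q(x)$ is closed, convex and possibly empty. For $\rho\in L^\infty$ and $p=G^*\rho$, the Lagrangian of Section 3 is

$$\ell_\rho(y)=g(y)-\int_X\rho\cdot A(y)\,dx=\int_X\Lambda_\rho(x,y(x))\,dx,\qquad\Lambda_\rho(x,s):=H_{p(x)}(x,s)-\rho(x)\cdot s. \tag{6}$$

**Definition 10.** A function $y\in L^\infty$ is *regular* if $\Phi(x,\cdot)$ and $L(x,\cdot)$ are differentiable at $y(x)$ for almost every $x$. In this case put $M=D_s\Phi(\cdot,y)$ and $b=\nabla_sL(\cdot,y)$. The *adjoint state* of $y$ is the solution $p_y\in L^\infty$ of

$$\mathcal A^*p_y+M^\top p_y=b.$$

We write $\rho_y:=\mathcal A^*p_y\in L^\infty$.

The coefficients $M$ and $b$ are bounded, and $s\cdot Ms\ge0$. Hence the proof of Lemma 6, with $G^*$ in place of $G$ and $s\mapsto M^\top s-b$ in place of $\Phi$, shows that $p_y$ exists and is unique. The adjoint equation says that

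$$\nabla_s\Lambda_{\rho_y}(x,y(x))=0\quad\text{for almost every }x. \tag{7}$$

A regular function need not satisfy any boundary condition or be continuous. For every $y\in L^\infty$, the theorems of Rademacher and Fubini show that $y+a$ is regular for almost every $a\in\mathbb R^m$. In particular, the regular functions are dense in $L^\infty$.

**Theorem 11.** *Under Assumptions 2 and 4, the following statements are equivalent.*

*(i) The reduced cost $j$ of (3) is convex on $L^\infty$.*

*(ii) The functional $J$ is convex on $L^\infty$.*

*(iii) Every regular $y$ satisfies $p_y(x)\in Q(x)$ for almost every $x$.*

*(iv) The pair $(A,g)$ is jointly $\mathcal K$-convex for some closed convex cone $\mathcal K\subseteq L^\infty\times\mathbb R$.*

Statement (iii) asserts convexity of $H_{p_y(x)}(x,\cdot)$ on all of $\mathbb R^m$, also far away from $y(x)$. To prove it, we apply the spike variations known from Pontryagin's principle to the state.

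*Proof.* The implication (ii) ⇒ (i) is trivial, and (iv) ⇒ (ii) is part of Theorem 8.

*Step 1: (i) ⇒ (ii).* For $v\in L^\infty$ put $v_\lambda=\lambda G_\lambda v$. Then $v_\lambda=G(\lambda v-\lambda v_\lambda)$. The family $(v_\lambda)$ is bounded in $L^\infty$ and converges to $v$ in $L^1$. By Lemma 6,

$$J(v)=\lim_{\lambda\to\infty}j(\lambda v-\lambda^2G_\lambda v).$$

Thus $J$ is a pointwise limit of convex functionals.

*Step 2: (ii) ⇒ (iii).* Let $y$ be regular, and write $p=p_y$ and $\rho=\rho_y$. For $s_0,s_1\in\mathbb R^m$ with midpoint $\bar s$, and for $F\in\{L,\Phi\}$, put

$$\delta F(x):=\tfrac12F(x,s_0)+\tfrac12F(x,s_1)-F(x,\bar s).$$

A continuous function is convex if it satisfies the midpoint inequality at rational points. If (iii) fails for $y$, there are therefore $s_0,s_1\in\mathbb Q^m$, $\varepsilon>0$ and a set $D$ of positive measure with

$$\delta L-p\cdot\delta\Phi\le-\varepsilon\quad\text{on }D.$$

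Since $X$ is non-atomic, we can choose $E_n\subseteq D$ with $0<|E_n|\le2^{-n}$. Let $y_n^0,y_n^1,\bar y_n$ equal $s_0,s_1,\bar s$ on $E_n$, respectively, and equal $y$ elsewhere. Then

$$\tfrac12A(y_n^0)+\tfrac12A(y_n^1)=A(\bar y_n)+G(\mathbb 1_{E_n}\delta\Phi).$$

Let $\tilde y_n$ be the image of this element under $S$. Convexity of $J$ gives

$$g(\tilde y_n)\le\tfrac12g(y_n^0)+\tfrac12g(y_n^1)=g(\bar y_n)+\int_{E_n}\delta L\,dx.$$

Since $p=G^*\rho$, we obtain

$$\ell_\rho(\tilde y_n)-\ell_\rho(\bar y_n)\le\int_{E_n}(\delta L-p\cdot\delta\Phi)\,dx\le-\varepsilon|E_n|. \tag{8}$$

Put $z_n=\tilde y_n-\bar y_n$. By (4) we have $|z_n|\le C\,G\mathbb 1_{E_n}$. Hence $(z_n)$ is bounded in $L^\infty$, and Assumption 2 gives $\|z_n\|_{L^r}\le C|E_n|$. As $\sum_n|E_n|<\infty$, we have $z_n\to0$ almost everywhere, and almost every $x$ belongs to only finitely many $E_n$. Define

$$\omega_n:=\frac{|\Lambda_\rho(\cdot,\bar y_n+z_n)-\Lambda_\rho(\cdot,\bar y_n)|}{|z_n|},$$

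with $\omega_n=0$ where $z_n=0$. These functions are uniformly bounded by Assumption 4. For almost every $x$ we have $\bar y_n(x)=y(x)$ for large $n$, so $\omega_n(x)\to0$ by (7). Let $r'<\infty$ be the exponent conjugate to $r$. Then (6), Hölder's inequality and dominated convergence yield

$$|\ell_\rho(\tilde y_n)-\ell_\rho(\bar y_n)|\le\|\omega_n\|_{L^{r'}}\|z_n\|_{L^r}=o(|E_n|).$$

This contradicts (8).

*Step 3: (iii) ⇒ (iv).* Define the closed convex cone

$$\mathcal K:=\Big\{(k,\alpha)\in L^\infty\times\mathbb R:\int_X\rho_y\cdot k\,dx\le\alpha\text{ for all regular }y\Big\}.$$

By (iii) and (6), each $\ell_{\rho_y}$ is convex. This is precisely (C1).

Let $y$ be regular and $(k,\alpha)\in\mathcal K$. By (iii) and (7), the function $y$ minimizes $\ell_{\rho_y}$. Comparison with $S(A(y)-k)$ gives

$$J(A(y))\le J(A(y)-k)+\int_X\rho_y\cdot k\,dx\le J(A(y)-k)+\alpha.$$

By density and continuity, the outer inequality holds for all $y\in L^\infty$. Since $A$ is onto, (C2) follows. ∎

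Whenever the problem is convex, its subdifferential is described by an adjoint inclusion, without a constraint qualification.

**Corollary 12.** *Let $j$ be convex, let $f$ be proper, convex and lower semi-continuous on $U$, and let $B\in\mathcal L(U,L^\infty)$ and $v_0\in L^\infty$. For $u\in\operatorname{dom}f$ and $y=S(v_0+Bu)$ one has*

$$\partial\big(f+J(v_0+B\,\cdot)\big)(u)=\partial f(u)+\big\{B^*\mathcal A^*p:\ p\in G^*L^\infty,\ \mathcal A^*p\in\partial_sH_p(\cdot,y)\text{ a.e.}\big\}.$$

*Every $p$ in this formula satisfies $p(x)\in Q(x)$ almost everywhere.*

*Proof.* By Lemma 6, each subgradient of $J$ is bounded with respect to the $L^1$-norm and is thus given by some $\rho\in L^\infty$. Such a $\rho$ belongs to $\partial J(A(y))$ if and only if $y$ minimizes $\ell_\rho$. By changing $y$ to rational constants on measurable sets, we see that this holds if and only if $y(x)$ minimizes $\Lambda_\rho(x,\cdot)$ almost everywhere. With $p=G^*\rho$, this is the stated inclusion. Since $J$ is continuous, (2) gives the formula.

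By Theorems 11 and 8, the functional $\ell_\rho$ is convex. Its midpoint inequality for $s_0\mathbb 1_E$ and $s_1\mathbb 1_E$, with $s_0,s_1$ rational and $E$ measurable, gives $p(x)\in Q(x)$ almost everywhere. ∎

For distributed controls one has $B=G$, and then $B^*\mathcal A^*p=p$.

### 4.1 Characterization for Scalar Equations

For $m=1$ the adjoint states can be compared with each other.

**Lemma 13.** *Let $m=1$, let $y$ be regular and let $\pi\in G^*L^\infty$. If $\nabla_sH_\pi(\cdot,y)\le\mathcal A^*\pi$, then $p_y\le\pi$. The same holds with both inequalities reversed.*

*Proof.* The function $z=p_y-\pi$ satisfies $z=G^*(h-Mz)$ with $h=b-M\pi-\mathcal A^*\pi\le0$ and $M\ge0$. For $\sigma(s)=s^+$ we have $\sigma'(z;h-Mz)\le0$. Hence $z^+\le0$ by Lemma 5(i). For the reversed inequalities use $\sigma(s)=(-s)^+$. ∎

Let $\mathcal T$ be the set of all $t\in\mathbb R$ for which the constant function $t$ is regular, and let $p_t$ be its adjoint state. The complement of $\mathcal T$ is a null set.

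**Theorem 14.** *Let $m=1$, and let Assumptions 2 and 4 hold.*

*(i) Let $\mathcal T_0\subseteq\mathcal T$ be unbounded from above and from below. Then $j$ is convex if and only if, for every $t\in\mathcal T_0$, one has $p_t(x)\in Q(x)$ almost everywhere.*

*(ii) Let $\Phi$ and $L$ be globally Lipschitz in $s$, uniformly in $x$. Suppose that their derivatives converge to $a_\pm(x)$ and $b_\pm(x)$, respectively, as $s\to\pm\infty$ along points of differentiability. Let $p_\pm\in L^\infty$ solve the linear equations*

$$\mathcal A^*p_\pm+a_\pm p_\pm=b_\pm .$$

*Then $j$ is convex if and only if both functions $L(x,\cdot)-p_\pm(x)\Phi(x,\cdot)$ are convex for almost every $x$.*

*Proof.* ad (i): Necessity follows from Theorem 11. For sufficiency, let $y$ be regular and choose $t',t\in\mathcal T_0$ with $t'\le y\le t$. Convexity of $H_{p_t}$ gives

$$\nabla_sH_{p_t}(\cdot,y)\le\nabla_sH_{p_t}(\cdot,t)=\mathcal A^*p_t.$$

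Thus $p_y\le p_t$ by Lemma 13, and likewise $p_y\ge p_{t'}$. Since $Q(x)$ is an interval, it contains $p_y(x)$ almost everywhere. Theorem 11 applies.

ad (ii): If $H_{p_\pm}$ are convex, then $\nabla_sH_{p_+}(\cdot,y)\le b_+-a_+p_+$ and $\nabla_sH_{p_-}(\cdot,y)\ge b_--a_-p_-$ for every regular $y$. Hence $p_-\le p_y\le p_+$, and we conclude as before.

Conversely, let $j$ be convex and let $t_n\in\mathcal T$ tend to $\pm\infty$. Lemma 5(ii) gives

$$|p_{t_n}-p_\pm|\le G^*\big|\nabla_sL(\cdot,t_n)-b_\pm-(D_s\Phi(\cdot,t_n)-a_\pm)p_\pm\big|.$$

The right-hand side tends to zero in $L^2$. A subsequence of $(p_{t_n})$ therefore converges to $p_\pm$ almost everywhere, and $Q(x)$ is closed. ∎

### 4.2 Characterization by Invariant Regions

For systems, the order interval is replaced by a convex set that confines the adjoint state, as in Weinberger's theory of invariant sets [Wei75].

**Definition 15.** A closed convex set $P\subseteq\mathbb R^m$ with $0\in P$ is a *convexifying region* if, for almost every $x$ and all $c\in P$, the function $H_c(x,\cdot)$ is convex and

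$$H_c(x,s+\nu)\le H_c(x,s)\quad\text{for all }s\in\mathbb R^m,\ \nu\in N_P(c).$$

The choice $P=\mathbb R^m_+$ corresponds to the cooperative, concave systems with convex, isotone costs familiar from [RB14] and [HS20]. The new examples in Section 5 use bounded sets $P$.

**Theorem 16.** *Let Assumption 4 hold. If there is a convexifying region, then $j$ is convex for every operator satisfying Assumption 2.*

*If $\Phi$ and $L$ do not depend on $x$, the following statements are equivalent.*

*(i) There is a convexifying region.*

*(ii) The functional $j$ is convex for all $X$ and $\mathcal A$ satisfying Assumption 2.*

*(iii) The functional $j$ is convex for $\mathcal A=d/dt$ on $(0,T)$, for every $T>0$.*

*If moreover $m=1$ and $d\ge1$ is fixed, they are also equivalent to the following.*

*(iv) The functional $j$ is convex for the Dirichlet Laplacian on every ball of $\mathbb R^d$.*

*Proof. Step 1: Sufficiency.* Let $P$ be a convexifying region, let $y$ be regular, and put $p=p_y$ and $\sigma=\operatorname{dist}(\cdot,P)$. Fix $x$ outside a null set, and let $c$ be the projection of $p(x)$ onto $P$. Every $\nu\in\partial\sigma(p(x))$ satisfies $\nu\in N_P(c)$ and $p(x)-c=\sigma(p(x))\nu$. Hence, at $x$,

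$$\nu\cdot\rho_y=\nu\cdot\nabla_sH_c(x,y(x))-\sigma(p(x))\,\nu\cdot M^\top\nu\le0.$$

Thus $\sigma'(p;\rho_y)\le0$, and Lemma 5(i) gives $\sigma(p)\le0$. So $p(x)\in P\subseteq Q(x)$ almost everywhere, and $j$ is convex by Theorem 11. This also proves (i) ⇒ (ii). Statements (iii) and (iv) are special cases of (ii).

*Step 2: (iii) ⇒ (i).* The set $Q$ is now independent of $x$. Let $R\subseteq\mathbb R^m$ be the dense set on which $\Phi$ and $L$ are differentiable. For $s\in R$ consider the forward flow of the affine equation

$$\dot c=\nabla L(s)-D\Phi(s)^\top c=\nabla H_c(s).$$

Let $P_0$ be the set of points reached from $0$ by following finitely many of these flows. Let $P$ be its closed convex hull.

Each point of $P_0$ is a value of the adjoint state of a piecewise constant function $y:(0,T)\to R$, for some $T$. This adjoint state is continuous and $Q$ is closed. Theorem 11 therefore gives $P_0\subseteq Q$, and hence $P\subseteq Q$.

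The flow maps are affine and leave $P_0$ invariant, so they leave $P$ invariant. Differentiation at time zero gives $\nu\cdot\nabla H_c(s)\le0$ for $c\in P$, $\nu\in N_P(c)$ and $s\in R$. By convexity, $H_c(s)\le H_c(s-\nu)$ for $s\in R$. By continuity, this holds for all $s$.

*Step 3: (iv) ⇒ (i) for $m=1$.* For $t\in R$ we have $p_t=L'(t)\theta$, where $-\Delta\theta+\Phi'(t)\theta=1$ in the ball and $\theta=0$ on its boundary. The radial function $\theta$ is continuous. As the radius grows, its value at the centre tends to $1/\Phi'(t)\in(0,\infty]$.

Let $P$ be the closure of the set of all values of $p_t$, taken over all $t\in R$ and all balls. This is an interval containing $0$, and $P\subseteq Q$ by Theorem 11. Suppose that $P$ has a largest element $c$. If $L'(t)>0$, then $\Phi'(t)>0$ and $L'(t)/\Phi'(t)\le c$. If $L'(t)\le0$, then $L'(t)\le c\,\Phi'(t)$ because $c\ge0$. Thus $H_c$ is non-increasing. In the same way, $H_c$ is non-decreasing if $c$ is the smallest element of $P$. ∎

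For scalar autonomous data this gives a complete list.

**Corollary 17.** *Let $\Phi,L:\mathbb R\to\mathbb R$ be locally Lipschitz, with $\Phi$ non-decreasing and $L$ non-constant. The reduced cost of the Dirichlet problem $-\Delta y+\Phi(y)=w$ is convex on every bounded open set of $\mathbb R^d$ if and only if one of the following holds for some constants $c_-\le0\le c_+$.*

- *(a) $\Phi$ is affine and $L$ is convex.*
- *(b) $\Phi$ is concave, and $L-c_-\Phi$ is convex and non-decreasing.*
- *(c) $\Phi$ is convex, and $L-c_+\Phi$ is convex and non-increasing.*
- *(d) $\Phi=\Phi_1+\Phi_2$ and $L=c_+\Phi_1+c_-\Phi_2$, where $\Phi_1$ is convex, $\Phi_2$ is concave and both are non-decreasing.*

*Proof.* We apply Theorem 16. The region $P=\{0\}$ would force $L$ to be constant. The regions $\mathbb R$, $[c_-,\infty)$ and $(-\infty,c_+]$ are convexifying exactly in the cases (a), (b) and (c), respectively. For necessity, divide $H_c$ by $|c|$ and let $|c|\to\infty$ within $P$.

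If $P=[c_-,c_+]$ is convexifying, then (d) holds with $\Phi_1=H_{c_-}/(c_+-c_-)$ and $\Phi_2=-H_{c_+}/(c_+-c_-)$. Conversely, (d) gives $H_c=(c_+-c)\Phi_1-(c-c_-)\Phi_2$, so $[c_-,c_+]$ is convexifying. ∎

The combination of Example 8 and Theorem 15 of [HS20] is case (b) with $c_-=0$.

## 5 Applications

### 5.1 Application to Semilinear PDEs

We first decide the convexity of the quadratic tracking problem for power non-linearities.

**Theorem 18.** *Let $\mathcal A$ be one of the operators of Example 3. Let $m\ge1$, $\kappa\ge0$, $q>1$ and $y_d\in L^\infty$, and let $y(w)$ solve*

$$\mathcal Ay+\kappa y+|y|^{q-1}y=w.$$

*Then $w\mapsto\|y(w)-y_d\|_{L^2}^2$ is convex on $L^\infty$ if and only if $q=2$ and $|y_d|\le\kappa/2$ almost everywhere.*

*Proof.* Here $H_c(x,s)=|s-y_d(x)|^2-\kappa\,c\cdot s-|s|^{q-1}c\cdot s$, and every $y\in L^\infty$ is regular.

*Step 1: Sufficiency.* Let $q=2$ and $|y_d|\le\kappa/2$. We show that the closed unit ball is convexifying. For $s\ne0$ and $|h|=1$, put $e=s/|s|$ and $\beta=e\cdot h$. The second derivative of $s\mapsto|s|s$ in direction $h$ is $(1-\beta^2)e+2\beta h$. Its squared length is

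$$1+6\beta^2-3\beta^4=4-3(1-\beta^2)^2\le4.$$

For $|c|\le1$, the Hessian of $H_c(x,\cdot)$ is therefore positive semidefinite away from $s=0$. Since this function is $C^1$, it is convex.

For $|c|=1$ the normal cone to the ball is $\mathbb R_+c$. For $s\neq0$ we have

$$c\cdot\nabla_sH_c(x,s)=-\frac{(|s|-c\cdot s)^2}{|s|}-\kappa-2c\cdot y_d(x)\le0,$$

and the inequality extends to $s=0$ by continuity. Theorem 16 gives convexity.

*Step 2: Necessity.* Let $j$ be convex. For $c\ne0$ and $t>0$,

$$\frac{d^2}{dt^2}H_c(x,tc)=2|c|^2-q(q-1)t^{q-2}|c|^{q+1}.$$

If $q\ne2$, this is negative for some $t$, so $Q(x)=\{0\}$. Theorem 11 then gives $p_y=0$, and hence $y=y_d$, for every $y\in L^\infty$. This is absurd. Thus $q=2$, and $Q(x)$ is contained in the unit ball.

Fix a unit vector $e$ and take the constant function $y=te$ with $t>0$. Then $M=(\kappa+t)I+t\,ee^\top$. Put $\lambda=\kappa+2t$ and $\eta=\kappa+2e\cdot y_d$. The function $\pi=e\cdot p_y$ satisfies

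$$(\mathcal A^*+\lambda)\pi=\lambda-\eta,\qquad\pi\le1.$$

For $0\le\varphi\in C_c^\infty(X)$ it follows that

$$\int_X\eta\varphi\,dx=\lambda\int_X(1-\pi)\varphi\,dx-\int_X\pi\,\mathcal A\varphi\,dx\ge-\int_X\pi\,\mathcal A\varphi\,dx.$$

As $t\to\infty$, the function $\pi=\lambda G_\lambda^*(1-\eta/\lambda)$ converges weakly to $1$ in $L^2(X)$. For the operators of Example 3 we have $\int_X\mathcal A\varphi\,dx=0$. Hence $\eta\ge0$ almost everywhere. Letting $e$ run through a countable dense set of unit vectors gives $|y_d|\le\kappa/2$. ∎

**Example 19** (Odd non-linearities). By Corollary 17(d), the following pairs have a convex reduced cost on every bounded open set:

$$-\Delta y+\sinh y=w\ \text{ with }\int_\Omega\cosh(y-a)\,dx\quad(a\in\mathbb R),\qquad\quad-\Delta y+y^3=w\ \text{ with }\int_\Omega|y|^3\,dx.$$

For the first pair take $\Phi_1=e^s/2$, $\Phi_2=-e^{-s}/2$, $c_+=e^{-a}$ and $c_-=-e^a$. For the second take $\Phi_1=\max(s,0)^3$, $\Phi_2=\min(s,0)^3$ and $c_\pm=\pm1$. In the discussion following [HS20, Example 8], non-linearities of this type require a sign restriction on $w$.

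Neither these examples nor the convex cases of Theorem 18 satisfy the hypotheses of Theorem 1, whatever cone $K$ is chosen. Indeed, their solution operators $T:w\mapsto y$ are odd. If $T$ is $K$-convex, then every difference

$$\delta=tT(w_1)+(1-t)T(w_0)-T(tw_1+(1-t)w_0)$$

lies in $K\cap(-K)$. Isotonicity gives $g(\pm\delta)=g(0)$, and strict convexity of $g$ forces $\delta=0$. So $T$ would be linear. Then $w\mapsto\Phi(T(w))=w-\mathcal AT(w)$ would be linear too, which is false.

**Example 20** (Dependence on the domain). Let $\mathcal A=-\Delta$, $\Phi=\tanh$ and $L=\log\cosh$. Theorem 14(ii) applies with $a_\pm=0$ and $b_\pm=\pm1$, so $p_\pm=\pm G1$. Moreover,

$$H_c''(s)=\frac{1+2c\tanh s}{\cosh^2s},\qquad\text{so that}\quad Q=[-\tfrac12,\tfrac12].$$

Hence $j$ is convex if and only if the torsion function $G1$ of $\Omega$ is at most $1/2$. For a ball in $\mathbb R^d$, this means that the radius is at most $\sqrt d$.

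### 5.2 Application to VIs

For obstacle problems we obtain a sufficient condition that does not require a concave operator.

**Proposition 21.** *Let $m=1$, let $\mathcal A$ be the Dirichlet Laplacian on $\Omega$, and let Assumption 4 hold. Suppose that $j$ is convex and that $L(x,\cdot)$ is convex and non-decreasing. Let $\psi\in L^\infty$ be such that $C_\psi:=\{z\in H_0^1(\Omega):z\ge\psi\}$ is non-empty. Then for each $w\in L^\infty$ there is a unique bounded $y(w)\in C_\psi$ with*

$$\int_\Omega\nabla y\cdot\nabla(z-y)+(\Phi(y)-w)(z-y)\,dx\ge0\quad\text{for all }z\in C_\psi, \tag{9}$$

*and $w\mapsto g(y(w))$ is convex.*

*Proof.* For $\gamma>0$ replace $\Phi$ by $\Phi^\gamma(x,s)=\Phi(x,s)-\gamma(\psi(x)-s)^+$. This preserves Assumption 4 and replaces $H_c$ by $H_c^\gamma=H_c+c\gamma(\psi-s)^+$.

Let $p$ be the adjoint state of a regular function $y$ for the penalized data. Choose $t\in\mathcal T$ larger than $\|y\|_{L^\infty}$ and $\|\psi\|_{L^\infty}$. Then $p_t$ is also the adjoint state of the constant $t$ for the penalized data. Since $L$ is non-decreasing, Lemma 13 with $\pi=0$ gives $p\ge0$ and $p_t\ge0$. By Theorem 11, $H_{p_t}$ is convex, and hence so is $H^\gamma_{p_t}$. As in the proof of Theorem 14, it follows that $p\le p_t$. Since $H_0^\gamma=L$ is convex as well, $H^\gamma_p$ is convex. By Theorem 11, the penalized reduced cost is convex.

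Let $y_\gamma$ be the penalized state for $w$. Lemma 5(i), with $\sigma(s)=(-s)^+$ and with $\sigma(s)=(s-\|\psi\|_{L^\infty})^+$, gives

$$|y_\gamma|\le\|\psi\|_{L^\infty}+G|w-\Phi(\cdot,0)|.$$

Testing the penalized equation with $z-y_\gamma$, where $z\in C_\psi$, shows that the left-hand side of (9) at $y_\gamma$ is at least $\gamma\|(\psi-y_\gamma)^+\|_{L^2}^2$. Hence $(y_\gamma)$ is bounded in $H_0^1(\Omega)$, and every weak limit point for $\gamma\to\infty$ is a bounded solution of (9). Such a solution is unique by monotonicity. Therefore $y_\gamma\to y(w)$ in $L^2$ and $g(y_\gamma)\to g(y(w))$. Convexity passes to the limit. ∎

For instance, the proposition applies to $\Phi=\sinh$ and $L(s)=e^s$, which is case (d) of Corollary 17 with $c_-=0$ and $c_+=2$.

### 5.3 Application to Nash Equilibrium Problems

For $\nu=1,\dots,N$ let $U_\nu$ be reflexive, and let $U^\nu_{\rm ad}\subseteq U_\nu$ be non-empty, bounded, closed and convex. Let $f_\nu:U_\nu\to\mathbb R$ be convex and continuous, and let $B_\nu\in\mathcal L(U_\nu,L^\infty)$ be compact as an operator into $L^1$. Given $v_0\in L^\infty$, player $\nu$ minimizes

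$$\mathcal J_\nu(u):=f_\nu(u_\nu)+\int_XL_\nu(x,y)\,dx,\qquad y=S\Big(v_0+\sum_{i=1}^NB_iu_i\Big),$$

over $u_\nu\in U_{\rm ad}^\nu$, with the strategies $u_{-\nu}$ of the other players fixed.

**Corollary 22.** *Let Assumption 2 hold, and let each pair $(\Phi,L_\nu)$ satisfy Assumption 4 and one of the conditions of Theorem 11. Then the game has a Nash equilibrium. An admissible strategy $u$ with state $y$ is an equilibrium if and only if there are $p_1,\dots,p_N\in G^*L^\infty$ with*

$$-B_\nu^*\mathcal A^*p_\nu\in\partial f_\nu(u_\nu)+N_{U^\nu_{\rm ad}}(u_\nu),\qquad\mathcal A^*p_\nu\in\partial_s(L_\nu-p_\nu\cdot\Phi)(\cdot,y)\ \text{ a.e.}$$

*Proof.* On the weakly compact, convex set of admissible strategies consider the Nikaido–Isoda function

$$\Psi(u,u')=\sum_{\nu=1}^N\big(\mathcal J_\nu(u)-\mathcal J_\nu(u'_\nu,u_{-\nu})\big).$$

It vanishes on the diagonal and is concave in $u'$ by Theorem 11. By Lemma 6 and the compactness of the $B_\nu$, the state costs are weakly continuous on bounded sets. Hence $\Psi$ is weakly lower semi-continuous in $u$. Under these conditions, Ky Fan's inequality [Fan72] yields an admissible $u$ with $\Psi(u,\cdot)\le0$, which is an equilibrium. The characterization follows from Corollary 12, applied to each player. ∎

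For example, let $d\le3$ and $U_\nu=L^2(\Omega;\mathbb R^m)$, and let $B_\nu u_\nu=G(\mathbb 1_{\omega_\nu}u_\nu)$ with measurable sets $\omega_\nu\subseteq\Omega$. By Theorem 18, the corollary covers the game with Dirichlet problem

$$-\Delta y+\kappa y+|y|y=\sum_{\nu=1}^N\mathbb 1_{\omega_\nu}u_\nu$$

and state costs $\|y-y_d^\nu\|_{L^2}^2$, provided that $|y_d^\nu|\le\kappa/2$ for all $\nu$. The admissible sets need not be small, and the control costs may vanish.

## 6 Conclusion

Convexity of the reduced problem and the subdifferential chain rule follow from a joint condition on the equation and the cost, which is strictly weaker than the order-based hypotheses of [HS20]. For semilinear problems under Assumptions 2 and 4, this condition is also necessary for the convexity of the state cost on all bounded right-hand sides, and it can be read off from the adjoint states. We have not proved necessity for VIs, for restricted sets of controls, or in the presence of a fixed control cost.

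## A Appendix

*Proof of Lemma 5.* We treat $\Gamma=G$. The argument for $G^*$ is identical.

ad (i): The function $\sigma$ is the supremum of countably many affine functions $s\mapsto a\cdot s+\beta$, and $\beta\le0$ because $\sigma(0)=0$. Since $\lambda G_\lambda1\le1$, every $\xi\in L^\infty$ satisfies

$$a\cdot\lambda G_\lambda\xi+\beta\le\lambda G_\lambda(a\cdot\xi+\beta)\le\lambda G_\lambda\sigma(\xi).$$

Hence $\sigma(\lambda G_\lambda\xi)\le\lambda G_\lambda\sigma(\xi)$. From $z=\lambda G_\lambda(z+\zeta/\lambda)$ we obtain $\sigma(z)\le\lambda G_\lambda\sigma(z+\zeta/\lambda)$. We apply the order-preserving operator $I+\lambda G$ and use $(I+\lambda G)G_\lambda=G$. This gives

$$\sigma(z)\le G\big[\lambda\big(\sigma(z+\zeta/\lambda)-\sigma(z)\big)\big].$$

The claim follows by dominated convergence as $\lambda\to\infty$.

ad (ii): For $\sigma=|\cdot|$, the assumptions give $\sigma'(z;h-k)\le|h|$. Now apply (i). ∎

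*Proof of Lemma 6.* Continuity of $A$ follows from Assumption 4 and the boundedness of $G$ in $L^\infty$.

Let $v\in L^\infty$, and let $\Pi$ be the projection of $\mathbb R^m$ onto the closed ball about $0$ of radius $1+\|G|\Phi(v)|\|_{L^\infty}$. The map $\eta\mapsto-G\Phi(v+\Pi\eta)$ is continuous in $L^2$ and has relatively compact range. By Schauder's theorem it has a fixed point $\eta$, which is bounded. Since $\Pi\eta$ is pointwise a positive multiple of $\eta$, Lemma 5(ii) applies with $h=-\Phi(v)$ and $k=\Phi(v+\Pi\eta)-\Phi(v)$. It gives

$$|\eta|\le G|\Phi(v)|. \tag{10}$$

Hence $\Pi\eta=\eta$, and $y=v+\eta$ solves $A(y)=v$.

If $A(y_0)=v$ and $A(y_1)=v+Gh$, then $y_1-y_0=G\big(h-(\Phi(y_1)-\Phi(y_0))\big)$. Lemma 5(ii) yields uniqueness and (4). By (10), $S$ maps bounded sets to bounded sets.

Finally, let $v_0,v_1$ lie in a bounded set and put $\eta_i=S(v_i)-v_i$. Then $\eta_1-\eta_0=G(h-k)$ with

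$$h=\Phi(v_0+\eta_0)-\Phi(v_1+\eta_0),\qquad k=\Phi(v_1+\eta_1)-\Phi(v_1+\eta_0).$$

Lemma 5(ii) gives $|\eta_1-\eta_0|\le C\,G|v_1-v_0|$. Thus $\|S(v_1)-S(v_0)\|_{L^1}\le C\|v_1-v_0\|_{L^1}$, and the assertion on $J$ follows from Assumption 4. ∎

## References

[ADH16] A. Ahmad Ali, K. Deckelnick, M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.* 65, 2016.

[BHN21] J. V. Burke, T. Hoheisel, Q. V. Nguyen. A study of convex convex-composite functions via infimal convolution with applications. *Math. Oper. Res.* 46, 2021.

[BS73] H. Brezis, W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* 25, 1973.

[BZ05] J. M. Borwein, Q. J. Zhu. *Techniques of Variational Analysis*. Springer, 2005.

[CH22] C. Christof, D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields* 12, 2022.

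[Fan72] K. Fan. A minimax inequality and applications. In *Inequalities III*. Academic Press, 1972.

[GH21] A. Gissler, T. Hoheisel. A note on the K-epigraph. arXiv:2107.00117, 2021.

[HS20] M. Hintermüller, S.-M. Stengl. On the convexity of optimal control problems involving non-linear PDEs or VIs and applications to Nash games. WIAS Preprint 2759, 2020.

[Man66] O. L. Mangasarian. Sufficient conditions for the optimal control of nonlinear systems. *SIAM J. Control* 4, 1966.

[Pig23] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.* 25, 2023.

[RB14] A. Rantzer, B. Bernhardsson. Control of convex-monotone systems. In *Proc. 53rd IEEE Conference on Decision and Control*, 2014.

[Rou99] T. Roubíček. Noncooperative games with elliptic systems. In *Optimal Control of Partial Differential Equations*, ISNM 133. Birkhäuser, 1999.

[Rou07] T. Roubíček. On Nash equilibria for noncooperative games governed by the Burgers equation. *J. Optim. Theory Appl.* 132, 2007.

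[Vie26] J. P. Vielma. Convex analysis for composite functions without K-convexity. arXiv:2601.10843, 2026.

[Wei75] H. F. Weinberger. Invariant sets for weakly coupled parabolic and elliptic systems. *Rend. Mat.* 8, 1975.
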